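\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\EE}{{\mathbb{E}}}
\newcommand{\cA}{{\cal A}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dist}{{\rm dist}}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Sharp worst-case rank bounds for completely monotonic functions of
positive definite Kronecker sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\cA$ be a Kronecker sum of symmetric positive definite matrices, $b$ a
Kronecker product of unit vectors, and $f$ a completely monotonic function. We
study the worst-case error of the best approximation of $f(\cA)b$ by $r$
Kronecker products. For two summands with spectra in $[1,\kappa]$,
$\kappa\ge2$, and $f(0^+)\le1$, this error is within absolute constants of
$\rho^r/(r\sqrt{\min\{r,\log\kappa\}})$, where $\rho$ is the Zolotarev rate.
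With no bound on the spectra, the error relative to $\|f(\cA)\|$ lies between
$r^{-3/2}/16$ and $\sqrt2\,r^{-3/2}$ for every number $d\ge2$ of summands. For
$d=2$ its counterpart in the matrix spectral norm is exactly $(2r+1)^{-2}$. We
also determine how far quadrature rules, and projection spaces chosen
independently of $f$, remain from the two-summand optimum.
\end{abstract}

\section{Introduction}
We ask how many Kronecker products are needed to approximate the vector
\begin{equation}\label{eq:main}
f(\cA)b={\rm vec}(X),\qquad \cA=M_2\otimes I+I\otimes M_1,\qquad
b={\rm vec}(b_1b_2^T).
\end{equation}
Here $M_i\in\RR^{n_i\times n_i}$ is symmetric positive definite and $f$ is
completely monotonic on $(0,\infty)$. By Bernstein's theorem, this means that
\[
f(x)=\widehat\alpha(x):=\int_{[0,\infty)}e^{-tx}\dd\alpha(t)
\]
for a positive measure $\alpha$. An approximation to $X$ of rank $r$ takes
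$r(n_1+n_2)$ memory locations instead of $n_1n_2$.

Benzi and Simoncini \cite{BS} describe two ways of obtaining such savings. The
first projects onto a tensor product of Krylov subspaces. For several families
of functions they bound its convergence rate in terms of
$\widehat\kappa=(\kappa+1)/2$, where $\kappa$ is the condition number of the
factors, extending an analysis of the Lyapunov equation \cite{SD}. The second
applies a quadrature rule to $\alpha$. Our aim is to find the limit of these
savings over \emph{all} methods that return a low-rank approximation, and to
measure both constructions against it.

We call the data in (\ref{eq:main}) \emph{admissible} if $M_1,M_2$, of any
order, have spectra in $[1,\kappa]$, $\|b_1\|=\|b_2\|=1$, and $f(0^+)\le1$.
With ${\bf K}$ the complete elliptic integral of the first kind, set
\[
L=L(\kappa)=\frac{\pi}{2}\,
\frac{{\bf K}(\sqrt{1-\kappa^{-2}})}{{\bf K}(\kappa^{-1})},
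\qquad \rho=\rho(\kappa)=e^{-\pi^2/L}.
\]
The function $L$ is continuous and increasing,
$\log\kappa\le L\le\log4\kappa$, and $2<L(2)<3$.

Several upper bounds are available. For $f(x)=1/x$, singular value decay at the
rate $\rho^r$ follows from displacement structure \cite{BT}. Kressner
\cite{Kr} extended the projection method to bivariate functions. Using rational
Krylov subspaces, Massei and Robol \cite{MR} bounded $\sigma_{r+1}(X)$ for
admissible data by $\exp(-\pi^2r/(2\log4\kappa))$, up to a logarithmic factor.
For Cauchy--Stieltjes functions they obtained about twice this exponent.
Related bounds are known for analytic kernels \cite{We} and for fractional
powers with many summands \cite{CR}. For the whole class, the best rate we know
of comes from exponential sums \cite{Br,BH}, which give an error of at most
$8\rho^r$; see \cite[Theorem 1.4]{Ko}. We are not aware of earlier matching
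upper and lower bounds for the best rank-$r$ error over this class.

Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ means
equality up to such constants. Our main result (Theorem~\ref{th:main}) is that,
for all $\kappa\ge2$ and $r\ge1$,
\begin{equation}\label{eq:Er}
E_r(\kappa):=\sup_{\rm admissible}\ \min_{{\rm rank}\,Z\le r}\|X-Z\|_F
\ \asymp\ \frac{\rho^r}{r\sqrt{\min\{r,L\}}}.
\end{equation}
The decay is thus algebraic up to $r\approx\log\kappa$ and geometric
afterwards. The algebraic law $r^{-3/2}$ holds, and is sharp, for any number
$d\ge2$ of positive definite summands with unrestricted spectra, when the error
is measured relative to $\|f(\cA)\|\,\|b\|$ (Theorem~\ref{th:d}). For
comparison, the worst-case error of the best uniform $r$-point quadrature rule
is of order $\sqrt r\,E_r(\kappa)$. For the best projection spaces of dimension
$r$ that do not depend on $f$, it is of order
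$\rho(\widehat\kappa)^{r/2}/\sqrt r$ when $\kappa\ge3$. All our lower bounds
are worst-case statements, and the extremal data depend on $r$.

Section~\ref{sec:osc} introduces a scalar extremal problem, and
section~\ref{sec:kron} shows that it determines the largest possible singular
values of $X$ exactly. Unrestricted spectra are treated in
section~\ref{sec:free} and spectra in $[1,\kappa]$ in section~\ref{sec:kappa}.
Section~\ref{sec:comp} deals with quadrature and projection, and
section~\ref{sec:con} concludes. One technical lemma is proved in the appendix.

\section{Oscillation of Laplace--Stieltjes transforms}\label{sec:osc}
For a real signed measure $\nu$ on $[0,\infty)$, let $\|\nu\|$ be its total
variation. For an interval $J\subseteq[0,\infty)$, define
\[
\delta_n(J)=\sup\Big\{\min_{0\le i\le n}(-1)^i\,\widehat\nu(x_i)\ :\
\|\nu\|\le1,\ \ x_0<\dots<x_n\ \mbox{in }J\Big\}.
\]
This number increases with $J$ and is invariant under dilations of $J$. We
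write $\delta_n(\kappa)=\delta_n([1,\kappa])$. Since each function $e^{-tx}$ is
nonincreasing with values in $[0,1]$, we have
$\sum_{i<n}|\widehat\nu(x_i)-\widehat\nu(x_{i+1})|+|\widehat\nu(x_n)|\le\|\nu\|$.
Therefore
\begin{equation}\label{eq:var}
\delta_n(J)\le\frac1{2n+1}.
\end{equation}
The same constant occurs for the Bernstein numbers of the Volterra operator
\cite{Le}. The use of alternation to compute widths of totally positive kernels
is classical \cite{MP}.

We need two known facts.
\begin{itemize}
\item \emph{Descartes' rule.} A nonzero sum $\sum_jw_je^{-t_jx}$ with real
$t_0<t_1<\cdots$ has at most as many real zeros as the sequence $(w_j)$ has
sign changes.
\item \emph{The zigzag theorem} \cite{CFPTT}. Every $k$-dimensional subspace of
$\RR^p$ contains a vector $v$ with $\|v\|_\infty=1$ and $v_{i_j}=(-1)^j$ for
some $i_1<\dots<i_k$.
\end{itemize}
For an invertible matrix $K$, put $S(K)=\sum_{i,j}|(K^{-1})_{ji}|$.

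\begin{lemma}\label{le:atoms}
Let $0<\delta<\delta_n(J)$. There are $x_0<\dots<x_n$ in $J$ and
$0\le t_0<\dots<t_n$ such that $K=[e^{-t_jx_i}]_{i,j}$ satisfies
$S:=S(K)\le1/\delta$. The measure $\nu_*$ on $\{t_j\}$ with
$\widehat\nu_*(x_i)=(-1)^i/S$ has norm one, and its weights alternate in sign.
\end{lemma}

\begin{proof}
Choose points $x_i$ and a measure $\nu$ with $\|\nu\|\le1$ and
$(-1)^i\widehat\nu(x_i)>\delta$. By approximation we may assume that $\nu$ has
finite support. If it has more than $n+1$ atoms $t$, the vectors
$(e^{-tx_i})_i$ satisfy a linear relation. Add a multiple of this relation to
the weights, in a direction in which $\|\nu\|$ does not increase, until a
weight vanishes. Repeating this, we find that $\nu$ can be supported in $n+1$
points $t_j$.

By Descartes' rule no minor of $K$ vanishes, for any increasing choice of the
points. By continuity, all minors of a given order have the same sign. Hence
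$K^{-1}$ has a checkerboard sign pattern, and
\[
1\ge\|\nu\|=\sum_j\Big|\sum_i(K^{-1})_{ji}\,\widehat\nu(x_i)\Big|\ge\delta S.
\]
The sign pattern also gives the assertions on $\nu_*$.
\end{proof}

\begin{lemma}\label{le:scale}
Let $K$ be invertible, $S=S(K)$, and define the probability vectors
\[
\alpha_j=\frac1S\sum_i|(K^{-1})_{ji}|,\qquad
\mu_i=\frac1S\sum_j|(K^{-1})_{ji}|.
\]
Then every singular value of $Y=[\sqrt{\mu_i}\,K_{ij}\sqrt{\alpha_j}]$ is at
least $1/S$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
|v^TY^{-1}w|^2\le
\Big(\sum_{i,j}|(K^{-1})_{ji}|\frac{v_j^2}{\alpha_j}\Big)
\Big(\sum_{i,j}|(K^{-1})_{ji}|\frac{w_i^2}{\mu_i}\Big)=S^2\|v\|^2\|w\|^2
\]
for all $v$ and $w$.
\end{proof}

\section{Singular values and the Kronecker structure}\label{sec:kron}
The Kronecker structure splits $X$ into two Laplace transforms, and each of
them contributes one factor $\delta_r$. By the \emph{spectral measure} of a
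symmetric matrix $M$ and a unit vector $v$ we mean the probability measure
$\mu$ with $\|g(M)v\|=\|g\|_{L^2(\mu)}$ for all $g$.

\begin{proposition}\label{pr:exact}
Let $M_1,M_2$ range over symmetric matrices with spectra in $J$, $b_1,b_2$ over
unit vectors, and $f=\widehat\alpha$ over transforms of positive measures of
mass at most one. Then
\[
\sup\sigma_{r+1}(X)=\delta_r(J)^2 .
\]
The supremum is unchanged if we require $M_1=M_2$, of order $r+1$, and
$b_1=b_2$.
\end{proposition}

\begin{proof}
Define $Y_i:L^2(\alpha)\to\RR^{n_i}$ by
$Y_i\phi=\int e^{-tM_i}b_i\,\phi(t)\dd\alpha(t)$, so that $X=Y_1Y_2^*$. Let
$Y_0\phi=2^{-1/2}(Y_1\phi,Y_2\phi)$. The inequality
$2\sigma_j(Y_1Y_2^*)\le\sigma_j(Y_1^*Y_1+Y_2^*Y_2)$ of Bhatia and Kittaneh
\cite{BK} gives $\sigma_{r+1}(X)\le\sigma^2$, where $\sigma=\sigma_{r+1}(Y_0)$.

Suppose $\sigma>0$. Let $\mu$ be the average of the two spectral measures, with
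support $\lambda_1<\dots<\lambda_p$. If $\phi$ lies in the span of the first
$r+1$ right singular vectors of $Y_0$ and $\dd\nu=\phi\dd\alpha$, then
\[
\max_i|\widehat\nu(\lambda_i)|\ge\|\widehat\nu\|_{L^2(\mu)}=\|Y_0\phi\|
\ge\sigma\|\phi\|_{L^2(\alpha)}\ge\sigma\|\nu\|.
\]
In particular, the vectors $(\widehat\nu(\lambda_i))_i$ form a space of
dimension $r+1$. By the zigzag theorem, one of them attains its maximum modulus
$r+1$ times with alternating signs. Thus $\sigma\le\delta_r(J)$.

Conversely, let $0<\delta<\delta_r(J)$ and apply Lemmas~\ref{le:atoms}
and~\ref{le:scale}. Take $M_1=M_2={\rm diag}(x_i)$,
$b_1=b_2=(\sqrt{\mu_i})_i$ and $f(x)=\sum_j\alpha_je^{-t_jx}$. Then $X=YY^T$,
so $\sigma_{r+1}(X)\ge\delta^2$.
\end{proof}

\section{The case of unrestricted spectra}\label{sec:free}
In this section $f$ may be unbounded at the origin. Let
$a_i=\lambda_{\min}(M_i)$ and $a=\sum_ia_i$, so that $\|f(\cA)\|=f(a)$. Replace
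$M_i$ by $M_i-a_iI$ and a nonzero $f$ by $f(\cdot+a)/f(a)$, and normalize the
$b_i$. This reduces any bound relative to $\|f(\cA)\|\,\|b\|$ to the case of
positive semidefinite $M_i$, unit vectors $b_i$, and a probability measure
$\alpha$.

\begin{theorem}\label{th:free}
For symmetric positive definite $M_1,M_2$ and completely monotonic $f$,
\[
\sigma_{r+1}(X)\le\frac{\|f(\cA)\|\,\|b\|}{(2r+1)^2},\qquad r=0,1,\dots
\]
For each $r$ the constant is best possible, even within the family
$f(x)=x^{-s}$, $0<s<1$.
\end{theorem}

\begin{proof}
After the reduction above, the bound follows from Proposition~\ref{pr:exact}
with $J=[0,\infty)$ and from (\ref{eq:var}). Sharpness is shown in the next
example.
\end{proof}

\begin{example}\label{ex:string}
{\rm Let $S=2n+1$ and $u_i=(2i+1)/S$ for $0\le i\le n$. Put $\mu_i=2/S$ for
$i<n$ and $\mu_n=1/S$. Take
\[
f(x)=x^{-s},\qquad M_1=M_2=\tfrac12{\rm diag}(u_i^{-1/s}),\qquad
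b_1=b_2=(\sqrt{\mu_i})_i .
\]
Then $\|f(\cA)\|=\|b\|=1$, and $X_{ik}\to\sqrt{\mu_i\mu_k}\min\{u_i,u_k\}$ as
$s\to0$. Let $K$ be the lower triangular matrix of ones. Its inverse is
bidiagonal with $S$ entries $\pm1$. Lemma~\ref{le:scale} produces the weights
$\mu_i$ above, together with $\alpha_0=1/S$ and $\alpha_j=2/S$ for $j>0$. Since
$\alpha_0+\dots+\alpha_i=u_i$, the limit of $X$ is $YY^T$. All its $n+1$
singular values are therefore at least $(2n+1)^{-2}$. For $n=1$ they are $4/9$
and $1/9$. The limit describes a string loaded with point masses, as in Krein's
extremal eigenvalue problems \cite{Krein}.}
\end{example}

Summing the squared singular values gives a Frobenius error of order
$r^{-3/2}$. With more than two summands there is no singular value
decomposition to truncate, but a direct construction achieves the same order.
It averages each factor $e^{-tM_i}b_i$ separately over $r$ suitable ranges of
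$t$.

\begin{theorem}\label{th:d}
Let $\cA=M_1\oplus\dots\oplus M_d$ be a Kronecker sum of symmetric positive
definite matrices, $b=b_1\otimes\dots\otimes b_d$, and $f$ completely
monotonic. For every $r\ge1$ there is a sum $y$ of at most $r$ Kronecker
products of $d$ vectors such that
\[
\|f(\cA)b-y\|\le\sqrt2\;r^{-3/2}\,\|f(\cA)\|\,\|b\|.
\]
For every $d\ge2$ and $r\ge1$, the statement is false if $\sqrt2$ is replaced
by $1/16$.
\end{theorem}

\begin{proof}
Make the reduction above. Let $T:(0,1)\to[0,\infty)$ be the quantile function
of $\alpha$, so that $f(x)=\int_0^1e^{-T(u)x}\dd u$. Let
$\Lambda_1,\dots,\Lambda_d$ be independent random variables whose laws are the
spectral measures of $(M_i,b_i)$. Put
\[
g_i(u)=\EE\,e^{-T(u)\Lambda_i},\qquad g=\prod_ig_i,\qquad h=1-\sqrt g .
\]
The function $h$ is nondecreasing with values in $[0,1)$. Partition $(0,1)$
into the intervals
\[
I_k=\{u:\ 2(k-1)/r<u+h(u)\le2k/r\},\qquad k=1,\dots,r,
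\]
and discard those of length zero. If $w_k$ is the length of $I_k$ and $h_k$ is
the oscillation of $h$ on $I_k$, then
\begin{equation}\label{eq:cells}
w_k+h_k\le2/r,\qquad \sum_kh_k\le1 .
\end{equation}
Write $\langle\cdot\rangle_k$ for the mean over $I_k$, and set
\[
y=\sum_kw_k\bigotimes_{i=1}^d\langle e^{-TM_i}b_i\rangle_k .
\]
Then $\|f(\cA)b-y\|^2=\EE\,D^2$, where
\[
D=\sum_kw_kD_k,\qquad
D_k=\Big\langle\prod_ie^{-T\Lambda_i}\Big\rangle_k-
\prod_i\langle e^{-T\Lambda_i}\rangle_k .
\]

We first bound $D$ pointwise. The factors $e^{-T(u)\Lambda_i}$ are positive and
nonincreasing in $u$, so $D_k\ge0$ by Chebyshev's integral inequality. For the
same reason, both terms of $D_k$ lie between the infimum and the supremum of
$\exp(-T(u)\sum_i\Lambda_i)$ on $I_k$. Hence $\sum_kD_k\le1$ and
$0\le D\le2/r$.

We next bound its mean. Let $\gamma=\exp\langle\log g\rangle_k$. Independence,
followed by Jensen's inequality in each factor, gives
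\[
\EE\,D_k=\langle g\rangle_k-\prod_i\langle g_i\rangle_k
\le\langle g\rangle_k-\gamma .
\]
Let $p$ and $q$ be the infimum and supremum of $g$ on $I_k$. If $p>0$, we argue
as in \cite{SM}. From $g\le p+q-pq/g$ and $\langle1/g\rangle_k\ge1/\gamma$ we
obtain
\[
\langle g\rangle_k-\gamma\le p+q-pq/\gamma-\gamma\le(\sqrt q-\sqrt p)^2=h_k^2 .
\]
If $p=0$, the bound $\langle g\rangle_k-\gamma\le q=h_k^2$ is immediate. By
(\ref{eq:cells}), $w_kh_k\le r^{-2}$, so $\EE\,D\le\sum_kw_kh_k^2\le r^{-2}$.
Consequently $\EE\,D^2\le(2/r)\,\EE\,D\le2r^{-3}$.

For the last assertion, take Example~\ref{ex:string} with $n=2r-1$. The limit
matrix is at Frobenius distance at least $\sqrt r/(4r-1)^2>r^{-3/2}/16$ from
the matrices of rank at most $r$, so it suffices to choose $s$ small. For
$d>2$, append sufficiently small positive summands of order one.
\end{proof}

Thus, for relative accuracy $\varepsilon$ in this sense, the worst-case number
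of Kronecker products is of order $\varepsilon^{-2/3}$, uniformly in $d\ge2$.

\section{The case of a bounded condition number}\label{sec:kappa}
Let $\kappa\ge2$, and put $k'=\sqrt{1-\kappa^{-2}}$ and
${\bf K}'={\bf K}(k')$. Zolotarev's rational function is
\[
B_m(z)=\prod_{j=1}^m\frac{z-\xi_j}{z+\xi_j},\qquad
\xi_j=\kappa\,{\rm dn}\Big(\frac{(2j-1){\bf K}'}{2m},k'\Big)\in(1,\kappa).
\]
It attains its maximum modulus on $[1,\kappa]$ at $m+1$ points with alternating
signs, and
\begin{equation}\label{eq:zol}
\tfrac12\rho^{m/2}\le\max_{[1,\kappa]}|B_m|\le2\rho^{m/2};
\end{equation}
see \cite{Ak} and \cite[section 3]{BT}. We shall also use the decreasing
function
\[
\psi(y)=\sum_{j=1}^m\frac{2\xi_j}{\xi_j^2+y},\qquad y\ge0 .
\]

For the lower bound on $\delta_n$ we show that $B_m$ is the transform of a
measure of small norm. Growth of order $\sqrt m$ is familiar for powers of a
single rational function \cite{BrT}. Here the dependence on $\kappa$ is needed
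as well.

\begin{lemma}\label{le:wiener}
$B_m=\widehat\nu$ for a real measure with $\|\nu\|\le C\sqrt{mL}$.
\end{lemma}

\begin{proof}
By partial fractions, $B_m(z)=1+\int_0^\infty e^{-tz}\phi(t)\dd t$ with $\phi$
real and exponentially decaying. For real $\omega$ we have
$|B_m(\ii\omega)|=1$ and
\[
|B_m'(\ii\omega)|=\psi(\omega^2)\le\min\{2m,\,2m\kappa/\omega^2\},\qquad
\int_\RR\psi(\omega^2)\dd\omega=2\pi m .
\]
We estimate $\int|\phi|$ on three ranges, each time by Plancherel's theorem and
the Cauchy--Schwarz inequality.

\emph{Large $t$.} We have
$\int t^2\phi^2\dd t=\frac1{2\pi}\int\psi(\omega^2)^2\dd\omega\le2m^2$. Hence
$\int_m^\infty|\phi|\le\sqrt{2m}$.

\emph{Intermediate $t$.} The function $B_m$ maps the right half-plane
$m$-to-one onto the unit disk. Therefore
\[
\int_0^\infty t\phi^2\dd t=\frac1\pi\iint_{{\rm Re}\,z>0}|B_m'|^2=m,
\qquad\mbox{so}\qquad \int_{m/\kappa}^m|\phi|\le\sqrt{m\log\kappa}.
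\]

\emph{Small $t$.} For every $h>0$,
\[
\int_0^\infty|e^{-\ii ht}-1|^2\phi^2\dd t
=\frac1{2\pi}\int_\RR|B_m(\ii\omega+\ii h)-B_m(\ii\omega)|^2\dd\omega
\le C\sqrt{m\kappa h}.
\]
Indeed, if $h\le m\kappa$, the difference in the second integral has modulus at
most $\min\{2,8m\kappa h/\omega^2\}$. This follows from the derivative bound
for $|\omega|\ge2h$, and is trivial otherwise. If $h>m\kappa$, we use
$|B_m(\ii\omega)-1|\le\min\{2,2m\kappa/|\omega|\}$, which bounds the integral
by $Cm\kappa$. Taking $h=1/T$ gives
$\int_T^{2T}|\phi|\le C(m\kappa T)^{1/4}$. Summing over $T=2^{-j}m/\kappa$,
$j\ge1$, we obtain $\int_0^{m/\kappa}|\phi|\le C\sqrt m$.
\end{proof}

For the upper bound, let
\[
\Phi(z)=\frac{z}{(z-\frac12)B_m(z)},\qquad
G_t(z)=e^{-tz}\Phi(z)-\sum_p\frac{c_p\,e^{-tp}}{z-p},
\]
where $p$ runs over the $m+1$ simple poles of $\Phi$ and $c_p$ is the residue
of $\Phi$ at $p$. The function $G_t$ is entire, and
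$|1/\Phi|\le2\rho^{m/2}$ on $[1,\kappa]$. The next lemma bounds the total
variation of $G_t$; its proof is in the appendix.

\begin{lemma}\label{le:saddle}
If $m\ge2L$, then $\int_1^\kappa|G_t'(x)|\dd x\le C\sqrt{L/m}$ for all $t\ge0$.
\end{lemma}

\begin{proposition}\label{pr:delta}
For $\kappa\ge2$ and $n\ge1$,
\[
\delta_n(\kappa)\asymp\frac{\rho^{n/2}}{\sqrt{n\min\{n,L\}}}.
\]
\end{proposition}

\begin{proof}
By (\ref{eq:zol}) and Lemma~\ref{le:wiener},
$\delta_n(\kappa)\ge c\rho^{n/2}/\sqrt{nL}$ for all $n$. This is the required
lower bound if $n\ge L$. If $n<L$, choose $\kappa'\in[2,\kappa]$ with
$L(\kappa')=\max\{n,L(2)\}\in[n,3n]$. Then
$\delta_n(\kappa)\ge\delta_n(\kappa')\ge c/n$.

If $n<4L$, the upper bound follows from (\ref{eq:var}), since
$\rho^{n/2}\ge e^{-2\pi^2}$. Let $n\ge4L$, $\ell=\lceil L\rceil$ and
$m=n-\ell\ge\max\{2L,n/2\}$. Fix $0<\delta<\delta_n(\kappa)$, and take
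$x_i,t_j$ from Lemma~\ref{le:atoms}. The measures $\nu$ on $\{t_j\}$ whose
transforms vanish at the $m+1$ poles of $\Phi$ form a space of dimension at
least $\ell$. For such a measure, put $G=\Phi\widehat\nu=\int G_t\dd\nu(t)$.
Since $S(K)\le1/\delta$,
\[
\delta\|\nu\|\le\max_i|\widehat\nu(x_i)|\le2\rho^{m/2}\max_i|G(x_i)| .
\]
In particular, the map $\nu\mapsto(G(x_i))_i$ is injective. The zigzag theorem
and Lemma~\ref{le:saddle} therefore give a nonzero $\nu$ in this space with
\[
2(\ell-1)\max_i|G(x_i)|\le\int_1^\kappa|G'|\le C\sqrt{L/m}\,\|\nu\| .
\]
Finally, $\ell-1\ge L/2$ and $\rho^{m/2}\le e^{\pi^2}\rho^{n/2}$, so
$\delta\le C\rho^{n/2}/\sqrt{nL}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
For all $\kappa\ge2$ and $r\ge1$,
\[
\sup_{\rm admissible}\sigma_{r+1}(X)\asymp\frac{\rho^r}{r\min\{r,L\}},
\qquad
E_r(\kappa)\asymp\frac{\rho^r}{r\sqrt{\min\{r,L\}}}.
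\]
The lower bounds hold already with $M_1=M_2$, of order at most $2r$, and
$b_1=b_2$.
\end{theorem}

\begin{proof}
The first relation combines Propositions~\ref{pr:exact} and~\ref{pr:delta}. For
the second, let $k=\min\{r,\lceil L\rceil\}$. Proposition~\ref{pr:exact} and
the Eckart--Young theorem give
\[
k\,\delta_{r+k-1}(\kappa)^4\le E_r(\kappa)^2\le\sum_{n\ge r}\delta_n(\kappa)^4 .
\]
The left-hand side has the required order because $k\le r$ and
$\rho^k\ge e^{-2\pi^2}$. If $r\ge L$, the right-hand side is at most
\[
\frac{C\rho^{2r}}{r^2L^2(1-\rho^2)}\le\frac{C\rho^{2r}}{r^2L}.
\]
If $r<L$, it is at most $Cr^{-3}$ by (\ref{eq:var}), while
$\rho^r\ge e^{-\pi^2}$.
\end{proof}

\begin{remark}
{\rm If $f(0^+)=\infty$, we may shift the factors by $\eta\in(0,1)$, as in
\cite[Remark 3.17]{MR}. Proposition~\ref{pr:exact} then gives
$\sigma_{r+1}(X)\le f(2\eta)\,\delta_r((\kappa-\eta)/(1-\eta))^2$. We make no
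claim of sharpness for an individual $f$.}
\end{remark}

\section{Comparison with quadrature and projection}\label{sec:comp}

\subsection{Quadrature rules}
In \cite[section 6]{BS}, the error of a rule
$\sum_kw_k\exp(-\tau_k\cA)b$ is bounded by the uniform scalar error on the
spectral interval of $\cA$. The best guarantee of this kind is
\[
Q_r(\kappa)=\sup_f\ \inf_{w,\tau\in\RR^r}\ \max_{x\in[2,2\kappa]}
\Big|f(x)-\sum_{k=1}^rw_ke^{-\tau_kx}\Big|,
\]
where $f$ is completely monotonic with $f(0^+)\le1$. The next proof follows the
classical alternation theory of exponential sums \cite[Chapter VI]{Br}.

\begin{proposition}\label{pr:quad}
For $\kappa\ge2$ and $r\ge1$,
$\delta_{2r}(\kappa)\le Q_r(\kappa)\le2\delta_{2r}(\kappa)$. Hence
$Q_r(\kappa)\asymp\sqrt r\,E_r(\kappa)$.
\end{proposition}

\begin{proof}
Let $J=[2,2\kappa]$ and apply Lemma~\ref{le:atoms} with $n=2r$. After a change
of sign if necessary, $\nu_*=\nu_+-\nu_-$, where $\nu_\pm$ are positive and
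$\nu_-$ has $r$ atoms. Take $f=\widehat\nu_+$. Suppose an $r$-term sum $s$ had
error below $1/S$. Then $s-\widehat\nu_-=\widehat\nu_*-(f-s)$ would alternate
in sign at $2r+1$ points. It has at most $2r$ terms, which contradicts
Descartes' rule. This proves the lower bound.

For the upper bound, fix $f=\widehat\alpha$ and
$\varepsilon>2\delta_{2r}(\kappa)$. The transforms of positive measures of mass
at most one form a compact convex set ${\cal C}\subset C(J)$. Let
$\gamma\in[0,1]$ be minimal with $\dist(f,\gamma{\cal C})\le\varepsilon$. If
$\gamma=0$, the zero rule suffices. Otherwise the distance equals $\varepsilon$
and is attained at some $s=\widehat\beta$. We show that $\beta$ has at most $r$
atoms.

The Hahn--Banach theorem gives a signed measure $\zeta$ on $J$ of norm one with
\[
\int(f-s)\dd\zeta=\varepsilon,\qquad
\int(g-s)\dd\zeta\le0\quad\mbox{for all }g\in\gamma{\cal C}.
\]
Taking $g(x)=\|\beta\|e^{-tx}$ shows that $\beta$ is carried by the points
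where $\widehat\zeta$ attains its maximum on $[0,\infty)$. By the first
relation, the positive and negative parts of $\zeta$ are carried by the sets
where $f-s=\varepsilon$ and $f-s=-\varepsilon$. If $f-s$ is constant, then
$\widehat\zeta$ is strictly monotone and we are done. Otherwise these sets are
finite. Since $\|\alpha-\beta\|\le2$ and $\varepsilon>2\delta_{2r}(\kappa)$,
the weights of $\zeta$ change sign at most $2r-1$ times. So $\widehat\zeta'$
has at most $2r-1$ zeros. But $r+1$ maximum points would give $r$ zeros at
interior maxima and $r$ more by Rolle's theorem.
\end{proof}

\begin{remark}
{\rm For $r\le L$, the loss of $\sqrt r$ persists even if the rule may depend
on all the data. Take $n=8r$ in the lower bound argument, with $\nu_-$ having
$4r$ atoms. Now $s-\widehat\nu_-$ changes sign at most $5r-1$ times, so
$|f-s|\ge1/S$ at no fewer than $(3r+1)/2$ of the $8r+1$ points $x_i$. Let
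$M_2={\rm diag}(1,\kappa)$. Let $M_1$ be diagonal, with $i$th entry $x_i-1$ or
$x_i-\kappa$ chosen to lie in $[1,\kappa]$, and let $b_1,b_2$ be constant unit
vectors. The spectral measure of $(\cA,b)$ gives each $x_i$ mass at least
$1/(16r+2)$. Thus $\|f(\cA)b-s(\cA)b\|\ge1/(4S)$ for every $r$-term sum $s$,
and by Proposition~\ref{pr:delta} we can take $1/S\ge c/r$.}
\end{remark}

\subsection{Projection spaces}
Standard and extended Krylov subspaces do not depend on $f$, and neither do
rational Krylov subspaces with the poles chosen in \cite{MR}. To cover all of
these, define
\[
P_r(\kappa)=\sup_{M_i,b_i}\ \inf_{\dim V_i\le r}\ \sup_f\
\dist\big(f(\cA)b,\ V_2\otimes V_1\big),
\]
where the data are admissible.

\begin{proposition}\label{pr:proj}
For $\kappa\ge3$, $\widehat\kappa=(\kappa+1)/2$ and $r\ge1$,
$P_r(\kappa)\asymp\rho(\widehat\kappa)^{r/2}/\sqrt r$.
\end{proposition}

\begin{proof}
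In this proof $L$, $\rho$, $\Phi$ and $G_t$ refer to $\widehat\kappa$. Let
$k=\min\{r,\lceil L\rceil\}$, and apply Lemmas~\ref{le:atoms}
and~\ref{le:scale} with $n=r+k-1$ and $J=[2,\kappa+1]$. Take
$M_1={\rm diag}(x_i-1)$, $b_1=(\sqrt{\mu_i})_i$ and $M_2=b_2=1$. The columns of
$Y$ are $\sqrt{\alpha_j}\,e^{-t_j\cA}b$. Hence every space $V_1$ of dimension
at most $r$ satisfies
\[
\sum_j\alpha_j\,\dist(e^{-t_j\cA}b,V_1)^2\ge k/S^2 .
\]
So $P_r(\kappa)\ge\sqrt k\,\delta_n(\widehat\kappa)\ge c\rho^{r/2}/\sqrt r$.

For the upper bound we use the shift from \cite[section 6.1]{BS}. Since
$\|e^{-tM_i}b_i\|\le e^{-t}$,
\[
\dist(e^{-t\cA}b,V_2\otimes V_1)\le\sum_{i=1}^2\dist(e^{-t(M_i+I)}b_i,V_i).
\]
Let $\mu$ be the spectral measure of $((M_i+I)/2,b_i)$, which is supported in
$[1,\widehat\kappa]$. It suffices to approximate all the functions $e^{-tx}$ in
$L^2(\mu)$, with error $C\rho^{r/2}/\sqrt r$, from one space of dimension at
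most $r$.

Given an integer $\ell$, group the atoms of $\mu$ from left to right, closing a
group as soon as its mass reaches $1/\ell$. There are at most $\ell$ groups,
and each has mass below $1/\ell$ without its last point. Replace a function $g$
on each group by its value at the last point. This causes an $L^2(\mu)$ error
of at most $\ell^{-1/2}\int_1^{\widehat\kappa}|g'|$.

If $r<4L$, apply this to $g(x)=e^{-tx}$ with $\ell=r$. Otherwise let
$\ell=\lceil L\rceil$ and $m=r-\ell-1\ge\max\{2L,r/2\}$, and apply it to $G_t$
in
\[
e^{-tx}=\frac{G_t(x)}{\Phi(x)}+\sum_p\frac{c_p\,e^{-tp}}{(x-p)\Phi(x)} .
\]
The resulting space has dimension at most $\ell+m+1=r$. By
Lemma~\ref{le:saddle}, the error is at most
$C\rho^{m/2}\sqrt{L/(m\ell)}\le C\rho^{r/2}/\sqrt r$.
\end{proof}

\begin{remark}
{\rm The shifted condition number of \cite{BS} is therefore the exact parameter
for the best projection spaces that are independent of $f$. As
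$\kappa\to\infty$, the ratio of the exponents in $E_r$ and $P_r$, which is
$2L(\widehat\kappa)/L(\kappa)$, tends to two. In this limit the halved exponent
of \cite{MR} cannot be improved by any such space, although it is not the true
exponent for the singular values.}
\end{remark}

\section{Conclusions}\label{sec:con}
For completely monotonic functions of positive definite Kronecker sums applied
to rank-one vectors, we have determined the worst-case low-rank error up to
absolute constants in two settings. One is that of two summands with spectra in
$[1,\kappa]$ and bounded $f$. The other is that of any number of summands with
unrestricted spectra. In the first setting, uniform quadrature has the optimal
geometric rate but loses a factor of order $\sqrt r$, while projection onto
spaces independent of $f$ loses half of the exponent for large $\kappa$. We
have not determined the analogue of (\ref{eq:Er}) for three or more summands,
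nor the best rate of rational Krylov subspaces whose poles depend on $f$.

\section*{Appendix}
Here we prove Lemma~\ref{le:saddle} by integrating through the saddle points of
$e^{-tz}/B_m(z)$. Since $G_0\equiv1$, we assume $t>0$.

\emph{Density of the zeros.} For $\kappa\ge2$ we have
$\pi/2\le{\bf K}'=\frac2\pi{\bf K}(1/\kappa)L\le2L\le m$. On $[0,{\bf K}']$,
\[
|(\log{\rm dn})'|=k'^2\,{\rm sn}\,{\rm cn}/{\rm dn}\le1 .
\]
Every subinterval of length one contains at least
$\lfloor m/{\bf K}'\rfloor\ge m/(4L)$ of the points $(2j-1){\bf K}'/(2m)$. So
for each $x\in[1,\kappa]$, at least $m/(4L)$ of the $\xi_j$ lie in $[x/e,ex]$.
Given $R>0$, apply this to the point $x\in[1,\kappa]$ nearest to $R$. With
$W(R)=\min\{1,R^2,\kappa/R\}$ we obtain
\begin{equation}\tag{A.1}
\sum_j\frac{\xi_jR^3}{(\xi_j^2+R^2)^2}
\ge c\,\frac mL\min\{1,R^3,\kappa/R\}\ge c\,\frac mL\,W(R)^2 .
\end{equation}

\emph{The contour.} Define $\omega_0>0$ by $\psi(\omega_0^2)=t$ if $t<\psi(0)$,
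and put $\omega_0=0$ otherwise. Let $\Gamma$ be the wedge
\[
z=\eta+\ii\omega,\qquad \eta=\tfrac12(|\omega|-\omega_0),\qquad\omega\in\RR,
\]
oriented downwards. All poles of $\Phi$ lie to its right. For $x\in[1,\kappa]$
the residue theorem gives
\[
G_t'(x)=\frac1{2\pi\ii}\int_\Gamma\frac{e^{-tz}\Phi(z)}{(z-x)^2}\dd z,
\]
because the integrand is $O(|z|^{-2})$ at infinity in the right half-plane. By
symmetry it is enough to consider $\omega>0$.

Put $\Omega=\max\{\omega,\omega_0\}$, so that $|z|\asymp\Omega$. Since
${\rm Re}\,z\le|z|/2$, we have $|z-x|\ge(|z|+x)/2$ for all $x>0$. Hence
\begin{equation}\tag{A.2}
\frac{|z|}{|z-\frac12|}\int_1^\kappa\frac{\dd x}{|z-x|^2}
\le\frac{16\kappa|z|}{(|z|+1)^2(|z|+\kappa)}\le C\,\frac{W(\Omega)}{\Omega}.
\end{equation}

\emph{Decay along the contour.} We have
\[
\log|1/B_m(z)|=\sum_j{\rm artanh}\,v_j,\qquad
v_j=\frac{2\xi_j\eta}{\xi_j^2+|z|^2}.
\]
If $\eta\le0$, then ${\rm artanh}\,v_j\le v_j$. If $\eta>0$, then
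\[
{\rm artanh}\,v_j\le\frac{v_j}{\sqrt{1-v_j^2}}
=\frac{2\xi_j\eta}{|\xi_j^2-z^2|}\le\frac{2\xi_j\eta}{\xi_j^2+\omega^2-\eta^2}.
\]
Set $y=\omega^2+\eta^2$ in the first case and $y=\omega^2-\eta^2$ in the
second. In both cases $\eta t\ge\eta\psi(\omega_0^2)$, so
\[
\log|e^{-tz}/B_m(z)|\le\eta\big(\psi(y)-\psi(\omega_0^2)\big)
=-\eta(y-\omega_0^2)\sum_j\frac{2\xi_j}{(\xi_j^2+y)(\xi_j^2+\omega_0^2)} .
\]
Also $0\le y\le\Omega^2$, and
\[
\eta(y-\omega_0^2)
=\tfrac18(\omega-\omega_0)^2\big(3\Omega+5\min\{\omega,\omega_0\}\big)
\ge\tfrac38(\omega-\omega_0)^2\,\Omega .
\]
It follows that
\begin{equation}\tag{A.3}
\Big|\frac{e^{-tz}}{B_m(z)}\Big|
\le\exp\Big(-\frac34H(\Omega)\frac{(\omega-\omega_0)^2}{\Omega^2}\Big),
\qquad
H(R)=\sum_j\frac{\xi_jR^3}{(\xi_j^2+R^2)(\xi_j^2+\omega_0^2)} .
\end{equation}

\emph{Integration.} Since $\Omega\ge\omega_0$, (A.1) gives
$W(\Omega)\le C\sqrt{L/m}\,\sqrt{H(\Omega)}$. Together with (A.2) and (A.3),
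this yields
\[
\int_1^\kappa|G_t'|\le C\sqrt{\frac Lm}\int_0^\infty\sqrt{H(\Omega)}\,
\exp\Big(-\frac34H(\Omega)\frac{(\omega-\omega_0)^2}{\Omega^2}\Big)
\frac{\dd\omega}{\Omega}.
\]
It remains to bound the last integral by an absolute constant. Observe that
$H(R)/R$ increases and $H(R)/R^3$ decreases. For $\omega\le2\omega_0$ we
therefore have $\Omega\asymp\omega_0$ and $H(\Omega)\asymp H(\omega_0)$. The
substitution $u=\sqrt{H(\omega_0)}\,(\omega-\omega_0)/\omega_0$ bounds this
part by $C\int_\RR e^{-cu^2}\dd u$. For $\omega>2\omega_0$ we have
$\Omega=\omega$ and $\dd\omega/\omega\le\dd H/H$, so this part is at most
$\int_0^\infty H^{-1/2}e^{-3H/16}\dd H$. Both integrals are finite.
\qquad$\square$

\end{document}
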